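\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ua}{\underline{a}}
\newcommand{\uc}{\underline{c}}
\newcommand{\um}{\underline{m}}

\title{Sup-norm Stability Estimates for Parabolic PDEs with Monotone Nonlinearities: A Proof without Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the relative stability estimates in the sup-norm that Zheng, Zhu, and Dashkovskiy obtained for weak solutions of parabolic PDEs with a nondecreasing nonlinearity on a bounded domain. The reaction coefficient is nonnegative for Dirichlet boundary disturbances and positive for Robin boundary disturbances. The proof replaces De~Giorgi iteration by one truncation whose level rises linearly in time, which forces the truncated energy to vanish in finite time. The factor $2^{\kappa}$ in the original in-domain gain, where $\kappa=\frac{3q-4}{2q-4}$ and $q$ is the Sobolev exponent, improves to $\kappa$. The same computation gives input-to-state stability (ISS) in the spatial sup-norm when the reaction coefficient is positive and the nonlinearity vanishes at the zero state. The last condition is absent from the original ISS statement, and an example shows that it cannot be dropped.
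\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), which goes back to Sontag \cite{Sontag}, bounds the state of a system by a decaying function of its initial value plus a function of the size of its inputs. A Lyapunov theory of ISS in infinite dimensions was developed in \cite{DM}. For parabolic PDEs, boundary inputs and pointwise bounds need additional arguments, since the usual energy controls only an integral of the state.

Several such arguments are available. They rely on monotonicity \cite{MKK}, on maximum principles \cite{KK,ZZmax}, or on De~Giorgi iteration \cite{ZZdg}. For weak solutions in any dimension, Zheng, Zhu, and Dashkovskiy \cite{ZZD} proved an explicit Lipschitz bound for the difference of two solutions in terms of the differences of their disturbances, and deduced ISS from it. Their proof selects a time at which a truncated energy is maximal, derives a recursive inequality for the measures of level sets, and concludes by the iteration of \cite[Theorem 4.2.1]{WYW}. The recent generalized Lyapunov method \cite[Section 3]{ZZtut} needs only one constant truncation level. It is carried out for classical solutions with a reaction coefficient bounded below by $\uc>0$, and its level involves $1/\uc$. The Dirichlet estimate of \cite{ZZD}, in contrast, is uniform in $\uc\geq0$, and its gain depends on the diffusion coefficient only through its minimum.

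This paper proves all the estimates of the two main theorems of \cite{ZZD} by one elementary argument, with a necessary correction to the ISS statement. The idea is to let the truncation level move. If $w$ is the difference of two solutions, then testing with $z=(w-k(t))_+$ produces the term $-k'\|z\|_{L^1}$. Once $k'$ exceeds the in-domain disturbance, this term acts like dry friction. Together with diffusion, it drives $\|z\|_{L^2}$ to zero in finite time. At that time, $w\leq k$ everywhere.

The ingredients have well-known origins. The truncation is that of De~Giorgi and Stampacchia \cite{Stampacchia}, and the interpolation of $L^2$ between $L^1$ and the energy is that of Nash \cite{Nash}. Deriving extinction from a sublinear energy inequality is standard \cite{ADS}. Time-dependent levels are used for nonlocal equations in \cite{KW,CN}, where they absorb tail terms within an iteration, and Gross \cite{Gross} varies the Lebesgue exponent in time. We have not seen a rising level used to replace the iteration itself.

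There are also classical ways to avoid iteration. One can compare $w$ with the solution of an auxiliary elliptic problem, and bound that solution through its distribution function \cite[Chapter 2, Lemma 5.1]{LU} or by symmetrization \cite{Talenti}. One can also combine Nash's semigroup estimate with duality and Duhamel's formula. The proof below works directly on $w$ and needs no auxiliary problem, distribution function, or semigroup. Apart from basic calculus in Sobolev spaces, it uses the Sobolev, H\"older, and arithmetic--geometric mean inequalities.

The contributions are:
\begin{enumerate}[(i)]
\item a proof of the relative stability theorem \cite[Theorem 2.1]{ZZD} that treats Dirichlet conditions ($\uc\geq0$) and Robin conditions ($\uc>0$) together and gives a smaller gain;
\item a derivation of the ISS theorem \cite[Theorem 2.2]{ZZD} as a special case of the same estimate, for $\uc>0$ and a nonlinearity vanishing at the zero state, with a counterexample when the latter condition is omitted.
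\end{enumerate}

Section~\ref{sec:main} describes the system and states the results. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} concludes. The complete proofs are in the Appendix. Statements of \cite{ZZD} are quoted from its arXiv version, and none of them is used in the proofs.

\medskip\noindent\textbf{Notations.}
The set $\Omega\subset\mathbb{R}^n$, $n\geq1$, is a bounded domain of class $C^2$ with measure $|\Omega|$. We write $\mathbb{R}_+:=(0,\infty)$, $\mathbb{R}_{\geq0}:=[0,\infty)$, $Q_T:=\Omega\times(0,T)$, $\partial_lQ_T:=\partial\Omega\times(0,T)$, and $r_+:=\max\{r,0\}$. The supremum of $|g|$ over a set $\omega$ is $\|g\|_{\infty,\omega}$. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$, and
\[
|v|_r:=|\Omega|^{-1/r}\|v\|_r
\]
is its normalized version, which is nondecreasing in $r$. An underline denotes the minimum of a coefficient.

\section{Problem setting and main results}\label{sec:main}

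\subsection{Problem formulation}

We study the system
\begin{subequations}\label{PDE}
\begin{align}
u_t-\operatorname{div}(a\nabla u)+cu+h(x,t,u)&=f&&\text{in }\Omega\times\mathbb{R}_+,\\
\mathscr{B}[u]&=d&&\text{on }\partial\Omega\times\mathbb{R}_+,\\
u(\cdot,0)&=u^0&&\text{in }\Omega,
\end{align}
\end{subequations}
with $\mathscr{B}[u]=a\,\partial u/\partial\nu+mu$ (Robin case) or $\mathscr{B}[u]=u$ (Dirichlet case). The following assumptions hold throughout.
\begin{itemize}
\item The coefficients satisfy $a\in C^1(\overline\Omega;\mathbb{R}_+)$, $c\in C(\overline\Omega;\mathbb{R}_{\geq0})$, and $m\in C(\partial\Omega;\mathbb{R}_+)$.
\item The function $h$ is continuous on $\overline\Omega\times\mathbb{R}_{\geq0}\times\mathbb{R}$ and nondecreasing in its last variable.
\item The data satisfy $f\in C(\overline\Omega\times\mathbb{R}_{\geq0})$, $d\in C(\partial\Omega\times\mathbb{R}_{\geq0})$, and $u^0\in W^{1,p}(\Omega)$, where $p\geq2$ and $p>n$.
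\end{itemize}
In the Robin case, let $V:=W^{1,2}(\Omega)$. In the Dirichlet case, let $V:=W_0^{1,2}(\Omega)$ and $m:\equiv1$, so that $\um=1$. A function $v\in L^2(\Omega)$ acts on $V$ by $\langle v,\zeta\rangle=\int_\Omega v\zeta\,\dd x$.

\begin{definition}\label{def:weak}
A \emph{weak solution} of \eqref{PDE} is a function $u\in C(\mathbb{R}_{\geq0};W^{1,p}(\Omega))$ such that $u(\cdot,0)=u^0$, $u=d$ on $\partial\Omega\times\mathbb{R}_+$ in the Dirichlet case, and, for every $\zeta\in V$,
\begin{equation}\label{weak}
\frac{\dd}{\dd t}\int_\Omega u\zeta\,\dd x
=-\int_\Omega a\nabla u\cdot\nabla\zeta\,\dd x
+\int_\Omega\big(f-cu-h(x,t,u)\big)\zeta\,\dd x
+\int_{\partial\Omega}(d-mu)\zeta\,\dd S
\end{equation}
in the sense of distributions on $\mathbb{R}_+$. The boundary integral vanishes in the Dirichlet case.
\end{definition}

Every weak solution in the sense of \cite[Definition 1]{ZZD} satisfies Definition~\ref{def:weak}: use smooth test functions $\phi(t)\zeta(x)$ there, and then the density of smooth $\zeta$ in $V$. Since $p>n$, a weak solution is continuous on $\overline\Omega\times\mathbb{R}_{\geq0}$. The right-hand side of \eqref{weak} is therefore a continuous function of $t$ with values in the dual space $V'$, and so
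\begin{equation}\label{C1}
u\in C^1(\mathbb{R}_{\geq0};V').
\end{equation}

\begin{remark}
Our estimates hold for all weak solutions. Existence is a separate question, which we do not address. The growth and time-regularity conditions that \cite{ZZD} imposes for that purpose are not needed here.
\end{remark}

\subsection{Notions of stability}

The following terminology is taken from \cite{ZZD}.

\begin{definition}
System \eqref{PDE} is \emph{relatively Lipschitz-equi-stable} (RLES) in the sup-norm if there are constants $L_f,L_d>0$ such that any two weak solutions $u_1,u_2$ with the same initial value and with disturbances $(f_1,d_1)$, $(f_2,d_2)$ satisfy
\[
\|u_1-u_2\|_{\infty,Q_T}\leq L_f\|f_1-f_2\|_{\infty,Q_T}+L_d\|d_1-d_2\|_{\infty,\partial_lQ_T},\qquad\forall T>0.
\]
\end{definition}

Let $\mathcal K$ be the class of continuous, strictly increasing functions on $\mathbb{R}_{\geq0}$ that vanish at $0$. Allowing gains in $\mathcal K$ instead of linear gains gives the weaker property of \emph{relative $\mathcal K$-equi-stability} (RKES).

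\begin{definition}
System \eqref{PDE} is \emph{exponentially input-to-state stable} (EISS) in the spatial sup-norm if there are $M,\sigma>0$ and $\gamma_f,\gamma_d\in\mathcal K$ such that every weak solution satisfies
\[
\|u(\cdot,T)\|_{\infty,\Omega}\leq Me^{-\sigma T}\|u^0\|_{\infty,\Omega}
+\gamma_f\big(\|f\|_{\infty,Q_T}\big)+\gamma_d\big(\|d\|_{\infty,\partial_lQ_T}\big),\qquad\forall T>0.
\]
\end{definition}

\subsection{Main stability results}

Fix $q\in(2,\infty)$, with $q<\frac{2n}{n-2}$ if $n\geq3$. Let $C_S$ and $C_P$ be any constants for which the Sobolev inequalities
\[
\|v\|_q\leq C_S\big(\|v\|_2+\|\nabla v\|_2\big)\quad\text{on }W^{1,2}(\Omega),
\qquad
\|v\|_q\leq C_P\|\nabla v\|_2\quad\text{on }W^{1,2}_0(\Omega)
\]
hold (see \cite[Chapter 9]{Brezis}). Define
\begin{equation}\label{K}
K:=\begin{cases}
2C_S^2/\min\{\ua,\uc\}&\text{in the Robin case with }\uc>0,\\[2pt]
C_P^2/\ua&\text{in the Dirichlet case with }\uc=0,\\[2pt]
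\min\big\{2C_S^2/\min\{\ua,\uc\},\ C_P^2/\ua\big\}&\text{in the Dirichlet case with }\uc>0,
\end{cases}
\end{equation}
and
\[
L:=K|\Omega|^{\frac{q-2}{q}},\qquad \kappa:=\frac{3q-4}{2q-4}>1.
\]
In each of the three cases, $\|v\|_q^2\leq K(\ua\|\nabla v\|_2^2+\uc\|v\|_2^2)$ on $V$. Equivalently,
\begin{equation}\label{coercive}
\frac1L|v|_q^2\leq\ua|\nabla v|_2^2+\uc|v|_2^2,\qquad\forall v\in V.
\end{equation}
This is the only property of $L$ that the proofs use.

Our first theorem compares two solutions, whose initial values may differ.

\begin{theorem}\label{thm:RKES}
Consider the Robin case with $\uc>0$ or the Dirichlet case with $\uc\geq0$. Let $u_i$ be a weak solution of \eqref{PDE} with data $(u_i^0,f_i,d_i)$, $i=1,2$. Then, for every $T>0$,
\begin{equation}\label{main}
\|u_1(\cdot,T)-u_2(\cdot,T)\|_{\infty,\Omega}
\leq e^{-\uc T}\|u_1^0-u_2^0\|_{\infty,\Omega}
+\kappa L\|f_1-f_2\|_{\infty,Q_T}
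+\frac1{\um}\|d_1-d_2\|_{\infty,\partial_lQ_T}.
\end{equation}
In particular, the system is RLES, and hence RKES, in the sup-norm, with $L_f=\kappa L$ and $L_d=1/\um$.
\end{theorem}

The second theorem is the ISS estimate.

\begin{theorem}\label{thm:ISS}
Let $\uc>0$, with either boundary condition. Every weak solution of \eqref{PDE} satisfies, for every $T>0$,
\begin{equation}\label{ISS}
\|u(\cdot,T)\|_{\infty,\Omega}
\leq e^{-\uc T}\|u^0\|_{\infty,\Omega}
+\kappa L\|f-h(\cdot,\cdot,0)\|_{\infty,Q_T}
+\frac1{\um}\|d\|_{\infty,\partial_lQ_T}.
\end{equation}
In particular, if $h(\cdot,\cdot,0)\equiv0$, then the system is EISS in the spatial sup-norm.
\end{theorem}

\begin{remark}
The estimates (9)--(13) of \cite{ZZD} have the same boundary gains and decay rate as above. Their in-domain gain is $2^\kappa K|\Omega|^{(q-2)/q}=2^\kappa L$, with $K$ one of the values in \eqref{K}. Since $\kappa<2^\kappa$, Theorem~\ref{thm:RKES} contains all of \cite[Theorem 2.1]{ZZD}. Theorem~\ref{thm:ISS} contains \cite[Theorem 2.2]{ZZD} when $h(\cdot,\cdot,0)\equiv0$. Without this condition, that statement is false; see Section~\ref{sec:counter}.
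\end{remark}

\section{Illustrative examples}\label{sec:examples}

\subsection{A 1-D equation without a reaction term}

Consider the Dirichlet case with $\Omega=(0,1)$ and $c\equiv0$. For $v\in W_0^{1,2}(0,1)$ we have $2|v(x)|\leq\|v_x\|_1\leq\|v_x\|_2$, so $C_P=\frac12$ is admissible for every $q$. Letting $q\to\infty$ in Theorem~\ref{thm:RKES} gives, for equal initial values,
\[
\|u_1-u_2\|_{\infty,Q_T}\leq\frac{3}{8\ua}\|f_1-f_2\|_{\infty,Q_T}+\|d_1-d_2\|_{\infty,\partial_lQ_T}.
\]
With the same $C_P$, the formula of \cite{ZZD} gives the gain $1/(\sqrt2\,\ua)$.

For $a\equiv1$ and $h\equiv0$, no gain below $\frac18$ is possible. Indeed, $u=\frac12(1-e^{-t})x(1-x)$ is a solution with $u^0=0$, $d=0$, and $0\leq f\leq1$, and its supremum is $\frac18$.

\subsection{A nonlinearity that does not vanish at the zero state}\label{sec:counter}

Let $a=c=m=1$, choose a nonzero $\varphi\in C_c^\infty(\Omega)$, and put
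\[
h(x,t,\xi):=t\Delta\varphi(x)-(1+t)\varphi(x).
\]
This function is smooth and independent of $\xi$, so it meets all the growth, regularity, and monotonicity assumptions of \cite{ZZD}. For either boundary condition, $u=t\varphi$ solves \eqref{PDE} with $u^0=0$, $f=0$, and $d=0$. An ISS estimate would force $u\equiv0$. Thus the term $h(\cdot,\cdot,0)$ cannot be removed from \eqref{ISS}.

\section{Concluding remarks}\label{sec:conclusion}

The sup-norm estimates of \cite{ZZD} follow from one energy inequality for a moving truncation. The level has three parts: an exponential for the initial value, a constant for the boundary disturbance, and a linear ramp for the in-domain disturbance. The argument uses the monotonicity of $h$, the coercivity \eqref{coercive}, and, in the Robin case, the positivity of $m$. It does not cover Neumann boundary disturbances or destabilizing terms, and we do not claim that the gain $\kappa L$ is optimal.

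\appendix
\section{Proofs of main results}

Fix $T>0$ and two weak solutions as in Theorem~\ref{thm:RKES}. Put
\[
w:=u_1-u_2,\qquad \tilde f:=f_1-f_2,\qquad \tilde d:=d_1-d_2,
\]
and let $F$ be any number with $F>\|\tilde f\|_{\infty,Q_T}$. The base level is
\[
b(t):=e^{-\uc t}\|w(\cdot,0)\|_{\infty,\Omega}+\frac1{\um}\|\tilde d\|_{\infty,\partial_lQ_T}.
\]
It satisfies
\begin{equation}\label{base}
w(\cdot,0)\leq b(0),\qquad b\geq0,\qquad b'+\uc b\geq0,\qquad
\tilde d\leq\um b\ \text{ on }\partial\Omega\times[0,T].
\end{equation}

We begin with the usual truncated energy inequality, written for a level that depends on time.

\begin{lemma}\label{lem:energy}
Let $0\leq s<T$ and $\ell\in C^1([s,T];\mathbb{R}_{\geq0})$. Set $z:=(w-b-\ell)_+$ and $y(t):=|z(t)|_2$. Then $y^2$ is differentiable on $[s,T]$, and
\begin{equation}\label{energy}
\frac12(y^2)'+\frac1L|z|_q^2\leq(F-\uc\ell-\ell')\,|z|_1.
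\end{equation}
\end{lemma}

\begin{proof}
Write $k:=b+\ell$ and $v:=w-k$. Then $z=v_+\in W^{1,2}(\Omega)$, with $\nabla z=\mathbf 1_{\{v>0\}}\nabla w$ \cite[Lemma 7.6]{GT}. In the Dirichlet case, $w=\tilde d\leq k$ on $\partial\Omega$, so $z$ has zero trace. Hence $z(t)\in V$ in both cases. Being bounded in $V$ and continuous in $L^2(\Omega)$, the map $t\mapsto z(t)$ is weakly continuous in $V$.

By the convexity of $r\mapsto\frac12r_+^2$, for $t,t'\in[s,T]$,
\[
\langle v(t')-v(t),z(t)\rangle
\leq\tfrac12\|z(t')\|_2^2-\tfrac12\|z(t)\|_2^2
\leq\langle v(t')-v(t),z(t')\rangle .
\]
Divide by $t'-t$ and let $t'\to t$. By \eqref{C1}, the difference quotients of $v$ converge in the norm of $V'$, so both outer terms tend to $\langle v_t(t),z(t)\rangle$. Thus \eqref{weak} yields
\[
\frac12\frac{\dd}{\dd t}\|z\|_2^2
=-\int_\Omega a|\nabla z|^2\,\dd x
+\int_\Omega\big(\tilde f-k'-cw-h(x,t,u_1)+h(x,t,u_2)\big)z\,\dd x
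+\int_{\partial\Omega}(\tilde d-mw)z\,\dd S.
\]
Wherever $z>0$, we have $w=z+k>k\geq0$. At such points $h(x,t,u_1)\geq h(x,t,u_2)$ and $cw\geq\uc z+\uc k$. At such points of $\partial\Omega$, also $mw\geq\um b\geq\tilde d$. Therefore
\[
\frac12\frac{\dd}{\dd t}\|z\|_2^2+\ua\|\nabla z\|_2^2+\uc\|z\|_2^2\leq(F-\uc k-k')\|z\|_1.
\]
To obtain \eqref{energy}, divide by $|\Omega|$ and use \eqref{coercive} and $b'+\uc b\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:RKES}]
Put $R:=LF$ and $\tau:=(\kappa-1)L$.

\emph{Step 1: keep the level at $b$.} Apply Lemma~\ref{lem:energy} on $[0,T]$ with $\ell=0$. Since $|z|_1\leq y\leq|z|_q$, we get $y'\leq(R-y)/L$ wherever $y>0$. Also $y(0)=0$ by \eqref{base}. Hence
\begin{equation}\label{L2}
\big|(w(\cdot,t)-b(t))_+\big|_2\leq R,\qquad\forall t\in[0,T].
\end{equation}

\emph{Step 2: raise the level.} Let $s:=(T-\tau)_+$, and apply Lemma~\ref{lem:energy} on $[s,T]$ with
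\[
\ell(t):=\kappa R\,\frac{t-s}{\tau}.
\]
From now on, $z$ and $y$ refer to this level. Since $\ell(s)=0$, \eqref{L2} gives $y(s)\leq R$. Moreover, $y(s)=0$ if $s=0$.

Multiply \eqref{energy} by $\tau$, discard the term $-\uc\ell$, and note that $\tau(F-\ell')=-R$. This gives
\begin{equation}\label{extinction}
-\frac\tau2(y^2)'
\ \geq\ R|z|_1+(\kappa-1)|z|_q^2
\ \geq\ \kappa\big(R\,|z|_1\,|z|_q^{2\kappa-2}\big)^{1/\kappa}
\ \geq\ \kappa\big(R\,y^{2\kappa-1}\big)^{1/\kappa}.
\end{equation}
The second inequality is the weighted arithmetic--geometric mean inequality. The third is H\"older's inequality $|z|_2^{2\kappa-1}\leq|z|_1|z|_q^{2\kappa-2}$, which holds because $\frac{2\kappa-1}{2}=1+\frac{2\kappa-2}{q}$.

Suppose that $y(T)>0$. By \eqref{extinction}, $y$ is nonincreasing, so it is positive on $[s,T]$. In particular $s\neq0$, and therefore $T-s=\tau$. Now \eqref{extinction} reads
\[
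\frac{\dd}{\dd t}\Big(\frac yR\Big)^{1/\kappa}\leq-\frac1\tau\qquad\text{on }[s,T].
\]
Integrating gives $(y(T)/R)^{1/\kappa}\leq(y(s)/R)^{1/\kappa}-1\leq0$, a contradiction. Thus $y(T)=0$. Since $w$ is continuous,
\[
w(\cdot,T)\leq b(T)+\ell(T)\leq b(T)+\kappa LF\qquad\text{in }\Omega.
\]

Exchanging $u_1$ and $u_2$ gives the same bound for $-w$, and letting $F\downarrow\|\tilde f\|_{\infty,Q_T}$ proves \eqref{main}. If $u_1^0=u_2^0$, applying \eqref{main} at every time in $(0,T)$ gives the RLES estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ISS}]
The zero function is a weak solution of \eqref{PDE} with data $(0,h(\cdot,\cdot,0),0)$. Apply \eqref{main} with $u_1=u$ and $u_2=0$.
\end{proof}

\begin{remark}
When $\uc>0$, one may instead take $s=0$ and $\ell\equiv F/\uc$ in Lemma~\ref{lem:energy}. Then $y(0)=0$ and $(y^2)'\leq0$, so $z\equiv0$. Hence \eqref{main} and \eqref{ISS} also hold with $1/\uc$ in place of $\kappa L$. This is the classical maximum principle bound (compare \cite[Section 3]{ZZtut}). In the Robin case, taking $v\equiv1$ in \eqref{coercive} shows that $1/\uc\leq L$, so this observation already proves both theorems. Steps 1 and 2 are needed only for the Dirichlet gain, which remains bounded as $\uc\downarrow0$.
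\end{remark}

\end{document}
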